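# Exact minimax optimality of frozen Newton-like methods over Banach spaces: arbitrary update schedules and power series center majorants

Claude

*Autonomous unpublished manuscript*

**MSC:** 65J15, 47J25, 65Y20

**Keywords:** Banach space; Frozen Newton-like method; Majorizing sequence; Non-differentiable operator; Information-based lower bound

## Abstract

Frozen Newton-like methods $x_{n+1}=x_n-L(x_{t_n})^{-1}F(x_n)$ reuse an old linear operator according to a schedule $t_n\le n$. We show that, over Banach spaces, their majorant error bounds cannot be improved by any algorithm with the same schedule. The center majorant of $L$ is assumed to be a power series with nonnegative coefficients. The linearization majorant may exceed it by any nonnegative, continuous, nondecreasing function, so $F$ need not be differentiable. In round $n$ a competing algorithm learns $F$ on a whole finite-dimensional subspace, and $L$ on the subspace that it chose in round $t_n$.

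For each deterministic algorithm on $\ell_1$ or $L_1[0,1]$, even one that selects its schedule adaptively, we construct a single equation on which its error, and its residual in the existence ball, are at every step at least the bounds guaranteed by the frozen method. The result also holds almost surely for randomized algorithms with a fixed schedule on a nonseparable space. For deterministic algorithms using one new point per round, it holds for $N$ steps in a space of dimension $(N+1)^2$. As an application, we find the exact least error attainable with $k$ derivative rounds in the boundary case of Kantorovich's theorem.

## 1. Introduction

Throughout, $\mathcal X$ and $\mathcal Y$ are real Banach spaces, $\mathcal L(\mathcal X,\mathcal Y)$ stands for the bounded linear operators between them, and $\mathcal D=\bar U(x_0,R)$ is a closed ball in $\mathcal X$. We seek a solution $p$ of

$$F(x)=0, \tag{1.1}$$

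where $F:\mathcal D\to\mathcal Y$ is continuous. Given $L:\mathcal D\to\mathcal L(\mathcal X,\mathcal Y)$, Argyros and George [1] study the frozen Newton-like method

$$x_{n+1}=x_n-L(x_{t_n})^{-1}F(x_n). \tag{1.2}$$

The *schedule* $\{t_n\}$ is a nondecreasing sequence of integers with $0\le t_n\le n$. Their rule for skipping singular operators will not be needed here. Typical schedules are the following.

- **No update:** $t_n=0$, which gives the modified Newton method when $L=F'$.
- **Periodic update:** $t_n=m\lfloor n/m\rfloor$, the method of Traub [2] and Shamanskii [3]. For $m=1$ and $L=F'$ it is Newton's method.
- **Delayed update:** $t_n=\max\{0,n-q\}$, which arises when each operator becomes available $q$ steps after it is requested.

The analysis of such methods by scalar majorizing sequences goes back to Kantorovich [4], Rheinboldt [5] and Dennis [6]. Zabrejko and Nguen [7] and Chen and Yamamoto [8] extended it to non-differentiable operators. The aim of [1] is to tighten bounds of this kind by means of center conditions and restricted domains.

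We ask where such improvements must stop. A majorant bound is called sharp when the method attains it on the scalar majorant equation [9,10]. This says nothing about other methods. Indeed, (1.2) looks wasteful, since between two updates it discards all but the last value of $F$. Secant corrections, Broyden updates and Anderson acceleration are designed to use those values.

Our main result, Theorem 3.3, is that no use of them improves the worst case. Under the conditions of Section 2, which require the center majorant to be a power series with nonnegative coefficients, we obtain the following.

1. For every schedule, the majorant bound of (1.2) *equals* the minimax error of all deterministic algorithms with that schedule on $\ell_1$. The same is true of the residual in the existence ball. Sections 3 and 4 also give randomized, finite-dimensional and multi-point versions.
2. Inexact operators $L$ and non-differentiable operators $F$ are included. In particular, we find the minimax error under conditions (a1)–(a3) of [1], for a continuous function $\alpha$ whose majorant equation is solvable. Under those conditions, updating $L$ has no worst-case value.
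3. In the boundary case of Kantorovich's theorem, normalized so that the existence radius is $1$, we compute the least worst-case error with $n$ rounds, at most $k$ of which supply new derivatives. For fixed $k$ it is asymptotic to $(2k/n)^k$.

The closest lower bounds known to us are of three kinds.

- Woźniakowski [11] and Castro Marín [12] bound the local *order* of iterations.
- Arjevani, Shamir and Shiff [13] and, for lazily updated Hessians, Zhang, Chen, Liu and Zhang [14] bound the *growth rate* of oracle complexity in convex optimization.
- *Exact* values are known for fixed point problems with one Lipschitz constant. See Park and Ryu [15] and Jang and Ryu [16] for Euclidean spaces, and Bravo, Cominetti and Lee [17] for Halpern schemes in normed spaces.

These works do not give an exact minimax value for algorithms that work with an outdated derivative.

Our proof uses the resisting oracle of Nemirovsky and Yudin [18] and the familiar device of revealing one direction per round (see [19]). The splitting of the majorant in (3.5) was suggested by the combinatorial reading of Newton's method for positive systems [20,21]. The new ingredient is an operator in which values and linearizations uncover the solution at different, prescribed speeds, with no loss in any majorant constant.

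Section 2 gives the upper bounds and Section 3 the matching lower bounds. Section 4 treats special cases and examples, and Section 5 concludes.

## 2. Semi-local convergence analysis

The scalar data are numbers $\eta,R>0$ and functions $\alpha,\gamma$ on $[0,R]$. They are subject to the conditions $(\mathcal M)$:

**(m1)** $\gamma(s)=\sum_{k\ge1}\gamma_ks^k$, where $\gamma_k\ge0$ and the radius of convergence exceeds $R$. The case $\gamma=0$ is allowed.

**(m2)** The function $\omega=\alpha-\gamma$ is nonnegative, continuous and nondecreasing.

**(m3)** The function
$$f(\tau)=\eta-\tau+\int_0^\tau\alpha(s)\,ds$$
has a smallest zero $\tau_*\in(0,R]$, and $\alpha(\tau_*)>0$.

The last inequality only excludes equations that are affine on $\bar U(x_0,\tau_*)$. The pair $(F,L)$ is subject to the conditions $(\mathcal C)$:

**(c1)** $F$ is continuous, $L(x_0)^{-1}\in\mathcal L(\mathcal Y,\mathcal X)$ and $\|L(x_0)^{-1}F(x_0)\|\le\eta$.

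**(c2)** $\|L(x_0)^{-1}(L(u)-L(x_0))\|\le\gamma(\|u-x_0\|)$ for $u\in\mathcal D$.

**(c3)** Whenever $\|u-x_0\|+\max\{\|v-u\|,\|z-u\|\}\le r\le R$,
$$\|L(x_0)^{-1}(F(v)-F(z)-L(u)(v-z))\|\le\big(\alpha(r)-\gamma(\|u-x_0\|)\big)\|v-z\|.$$

After a translation and multiplication by $L(x_0)^{-1}$, we may assume from now on that
$$\mathcal Y=\mathcal X,\qquad x_0=0,\qquad L(0)=I.$$
A normalized pair satisfying $(\mathcal C)$ is called a *problem*.

**Remark 2.1.** Integration along segments shows that $(\mathcal C)$ contains the following classical settings, each with $\|F(0)\|\le\eta$.

(a) $L=F'$, and $F'$ is $\gamma'(r)$-Lipschitz on $\bar U(0,r)$ for each $r\le R$. Here $\alpha=\gamma$. Kantorovich's condition corresponds to $\gamma(s)=\ell s$.

(b) $F=F^{(1)}+F^{(2)}$, where $L=(F^{(1)})'$ satisfies the Lipschitz condition in (a), and $F^{(2)}$ is $\omega(r)$-Lipschitz on $\bar U(0,r)$. This is the setting of [7].

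(c) Conditions (4.1)–(4.3) of [1] hold. That is, for $x,y\in\bar U(0,r)$,
$$\|F'(x)-F'(y)\|\le\psi(r)\|x-y\|,\quad \|L(x)-I\|\le\psi_0(r),\quad \|F'(x)-L(x)\|\le\psi_1(\|x\|)+\delta .$$
We require that $\psi_0$ and $\psi_1$ satisfy (m1) and that $\psi=\psi_0'+\psi_1'$. Then $\gamma=\psi_0$ and $\alpha=\psi_0+\psi_1+\delta$.

For a given schedule define

$$\tau_0=0,\qquad \tau_{n+1}=\tau_n+\frac{f(\tau_n)}{1-\gamma(\tau_{t_n})},\qquad d_{n+1}=\tau_{n+1}-\tau_n,\qquad e_n=\tau_*-\tau_n. \tag{2.1}$$

The next theorem is the standard majorant argument of [5–8]. We include its proof because the exact form of the bounds matters later.

**Theorem 2.2.** *Assume $(\mathcal M)$ and $(\mathcal C)$. For every schedule, $\{\tau_n\}$ increases strictly to $\tau_*$. Method (1.2) is well defined and converges to a point $p$, which is the only zero of $F$ in $\bar U(0,\tau_*)$. Moreover,*

$$\|x_n\|\le\tau_n,\qquad\|x_n-p\|\le e_n,\qquad\|F(x_n)\|\le f(\tau_n). \tag{2.2}$$

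**Proof.** Since $f>0$ on $[0,\tau_*)$, we have $f'(\tau_*)\le0$, that is, $\alpha(\tau_*)\le1$.

Suppose that $\tau_0<\dots<\tau_n<\tau_*$. Then $\alpha\ge\gamma(\tau_{t_n})$ on $[\tau_n,\tau_*]$. The inequality is strict at $\tau_*$, because either $\gamma$ is strictly increasing, or $\gamma=0<\alpha(\tau_*)$. Hence
$$0<f(\tau_n)=\int_{\tau_n}^{\tau_*}(1-\alpha(s))\,ds<(1-\gamma(\tau_{t_n}))e_n,$$
so $\tau_n<\tau_{n+1}<\tau_*$. As $d_{n+1}\ge f(\tau_n)$, the limit of $\{\tau_n\}$ is a zero of $f$, and thus equals $\tau_*$. From (2.1) we also get

$$f(\tau_{n+1})=\int_{\tau_n}^{\tau_{n+1}}\big(\alpha(s)-\gamma(\tau_{t_n})\big)\,ds. \tag{2.3}$$

Next, let $\|u\|\le a$, $\|z-u\|\le b-a$ and $\|v-z\|\le c-b$, where $c\le R$. For $\rho\ge0$, the quantity
$$\alpha(s+\rho)-\gamma(s)=\omega(s+\rho)+\gamma(s+\rho)-\gamma(s)$$
is nondecreasing in $s$, since $\gamma$ is convex. Applying (c3) to the pieces of finer and finer partitions of the segment from $z$ to $v$ therefore gives

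$$\|F(v)-F(z)-L(u)(v-z)\|\le\int_b^c(\alpha(s)-\gamma(a))\,ds. \tag{2.4}$$

Assume that $\|x_l-x_{l-1}\|\le d_l$ for $1\le l\le n$ and that $\|F(x_n)\|\le f(\tau_n)$. This is true for $n=0$. By (c2) and the Neumann series,
$$\|L(x_{t_n})^{-1}\|\le(1-\gamma(\tau_{t_n}))^{-1},$$
so $\|x_{n+1}-x_n\|\le d_{n+1}$. Use (2.4) with $(u,z,v)=(x_{t_n},x_n,x_{n+1})$ and $(a,b,c)=(\tau_{t_n},\tau_n,\tau_{n+1})$. By (2.3), $\|F(x_{n+1})\|\le f(\tau_{n+1})$, which completes the induction. Thus $\{x_n\}$ converges to a zero $p$, and (2.2) holds.

Finally, let $\tilde p\in\bar U(0,\tau_*)$ be any zero, and take the schedule $t_n=0$. If $\|\tilde p-x_n\|\le e_n$, then (2.4) with $u=0$ gives
$$\|\tilde p-x_{n+1}\|\le\int_{\tau_n}^{\tau_*}\alpha(s)\,ds=e_{n+1}.$$
So every such zero is the limit of this one sequence. $\square$

## 3. Lower bounds for all algorithms

**Definition 3.1.** An *algorithm* knows $\mathcal X$ and the scalar data, and works in rounds $n=0,1,2,\dots$. In round $n$ it uses the earlier answers, in an arbitrary way, to select

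- a finite-dimensional subspace $V_n\supseteq V_{n-1}$ of $\mathcal X$, and
- an integer $t_n$ with $t_{n-1}\le t_n\le n$.

Here $V_{-1}=\{0\}$ and $t_{-1}=0$. The answer consists of the vectors $F(x)$ for all $x\in V_n\cap\mathcal D$ and the full operators $L(x)$ for all $x\in V_{t_n}\cap\mathcal D$.

An approximation $z_n$ computed from the first $n$ answers can be adjoined to $V_n$. We therefore regard it as an element of $V_n$.

On $\ell_1([0,1])$, the space of absolutely summable families indexed by $[0,1]$, we also consider *randomized* algorithms, whose choices depend on a random seed. We make one measurability assumption. For each problem, $V_n$ is spanned by a sequence of seed-dependent vectors $v$ such that $\|Pv\|$ is a random variable for every coordinate projection $P$.

**Remark 3.2.** Method (1.2) is an algorithm, with $V_n=\operatorname{span}\{x_1,\dots,x_n\}$. So is any modification of it by quasi-Newton updates or extrapolation. Line searches and directional derivatives inside $V_n$ are free, and memory is unlimited.

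The model counts successive rounds. An evaluation of $L$ outside the current subspace needs a new round, in which $F$ is supplied too. Thus we do not address efficiency indices that count evaluations of $F$ and $F'$ separately.

**Theorem 3.3.** *Assume $(\mathcal M)$. In each of the cases below, for every algorithm there is a problem on which, for all $n$ and all $z\in V_n$,*

$$\|z-p\|\ge e_n, \tag{3.1}$$

$$\|F(z)\|\ge f(\tau_n)\quad\text{provided that }\|z\|\le\tau_*. \tag{3.2}$$

*Here $\tau_n$ and $e_n$ correspond to the schedule that the algorithm selects on this problem.*

*(i) The algorithm is deterministic, and $\mathcal X$ has a norm-one projection onto an isometric copy of $\ell_1$. Examples are $\ell_1$ and $L_1[0,1]$.*

*(ii) The algorithm is randomized, the schedule is fixed, and $\mathcal X=\ell_1([0,1])$. The conclusion then holds almost surely.*

*(iii) The algorithm is deterministic and always satisfies $\dim V_N\le K$, and $\mathcal X$ is the $\ell_1$-sum of $N+1$ Euclidean spaces of dimension $K+1$. The conclusion then holds for $n\le N$.*

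Together with Theorem 2.2, this gives, for every fixed schedule and every space in (i),

$$\min_{\text{algorithms}}\ \max_{\text{problems}}\ \|z_n-p\|=\tau_*-\tau_n .$$

Method (1.2) attains the minimum for all $n$ at once.

We now construct the hard problems. Consider bounded projections $Q_l$, vectors $u_l$ and linear functionals $\varphi_l$, for $l\ge1$, such that:

**(d1)** $\|Q_1\|\le1$ and $Q_lQ_{l+1}=Q_{l+1}Q_l=Q_{l+1}$.

**(d2)** $Q_lu_l=u_l$ and $\|u_l\|=\varphi_l(u_l)=1$.

**(d3)** $|\varphi_l(x)|+\|Q_{l+1}x\|\le\|Q_lx\|$ for all $x\in\mathcal X$.

Putting $x=u_l$, $x=Q_{l+1}y$ and $x=y-Q_ly$ in (d3) shows that $Q_{l+1}u_l=0$, $\varphi_lQ_{l+1}=0$ and $\varphi_lQ_l=\varphi_l$. Consequently,

$$Q_ju_l=u_l,\ \ \varphi_lQ_j=\varphi_l\quad(j\le l),\qquad\qquad Q_ju_l=0,\ \ \varphi_lQ_j=0\quad(j>l). \tag{3.3}$$

In particular $\varphi_j(u_l)=0$ for $j\ne l$. Summing (d3), we obtain

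$$\sum_l|\varphi_l(x)|\le\|x\|,\qquad\Big\|\sum_la_lu_l\Big\|=\sum_l|a_l|. \tag{3.4}$$

Let $\Phi(s)=\int_0^s\gamma$ and $\Psi(s)=\int_0^s\omega$. For negative arguments, $\Phi$ and $\gamma$ are given by their power series. For $x\in\mathcal D$ write
$$\xi_l=\varphi_l(x),\qquad S_l=\xi_1+\dots+\xi_l,\qquad S_l^+=|\xi_1|+\dots+|\xi_l|,\qquad S_0=S_0^+=0.$$
Given a schedule, define for $l\ge1$

$$H_l(x)=\big[\Phi(S_l)-\Phi(S_{l-1})-\gamma(S_{t_{l-1}})\xi_l\big]u_{l+1}+\big[\gamma(S_{t_l})-\gamma(S_{t_{l-1}})\big]Q_{l+1}x, \tag{3.5}$$

$$G_l(x)=\big[\Psi(S_l^+)-\Psi(S_{l-1}^+)\big]u_{l+1}. \tag{3.6}$$

For $0\le m\le\infty$ set

$$F_m(x)=x-\eta u_1-\sum_{l=1}^m\big(H_l(x)+G_l(x)\big),\qquad L_m(x)h=h-\sum_{l=1}^mH_l'(x)h. \tag{3.7}$$

The first term of (3.5) sends the linearization error of step $l$ into a new direction. The second term carries the change of $L$ that becomes known in round $l$. It acts in the same way on the whole range of $Q_{l+1}$, so it does not single out the directions that will be used later.

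For finite $m$, the pair $(F_m,L_m)$ involves only $t_0,\dots,t_m$ and the triples $(Q_l,u_l,\varphi_l)$ with $l\le m+1$.

**Lemma 3.4.** *For $0\le m\le\infty$, the series in (3.7) converge absolutely and $(F_m,L_m)$ is a problem. More precisely, $H=\sum_{l\le m}H_l$ is analytic on $\mathcal D$, with*
$$L_m=I-H',\qquad H'(0)=0,\qquad\|H''(x)\|\le\gamma'(\|x\|),$$
*and $G=\sum_{l\le m}G_l$ is $\omega(r)$-Lipschitz on $\bar U(0,r)$. Of (d1)–(d3), only $\|Q_1\|\le1$, $\|u_l\|=1$ and (d3) for $l\le m$ are needed.*

**Proof.** Formula (3.5) is linear in $\Phi$. We first take $\Phi(s)=s^k$ with $k\ge2$, and $m$ finite. The two brackets in (3.5) become
$$g_l=S_l^k-S_{l-1}^k-kS_{t_{l-1}}^{k-1}\xi_l,\qquad b_l=k\big(S_{t_l}^{k-1}-S_{t_{l-1}}^{k-1}\big).$$
Since $t_{l-1}\le l-1$ and $t_{l-1}\le t_l\le l$, both are polynomials in $\xi_1,\dots,\xi_l$ with nonnegative coefficients.

Regard $\xi_1,\dots,\xi_{m+1}$ as independent variables, and put
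$$P=\sum_{l=1}^m\big[g_l+b_l\cdot(\xi_{l+1}+\dots+\xi_{m+1})\big].$$
Because $\sum_{l<j}b_l=kS_{t_{j-1}}^{k-1}$, the sum telescopes to
$$P=S_m^k+kS_{t_m}^{k-1}\xi_{m+1}.$$
Hence each coefficient of $P$ is at most the corresponding coefficient of $(\xi_1+\dots+\xi_{m+1})^k$.

For $h\in\mathcal X$, define $a(h)\in\mathbb R^{m+1}$ by $a_l=\|Q_lh\|-\|Q_{l+1}h\|$ for $l\le m$ and $a_{m+1}=\|Q_{m+1}h\|$. By (d3) the entries are nonnegative, and for $l\le m$,

$$|\varphi_l(h)|\le a_l,\qquad\|Q_{l+1}h\|=a_{l+1}+\dots+a_{m+1},\qquad a_1+\dots+a_{m+1}\le\|h\|. \tag{3.8}$$

Let $M_l$ and $\widehat P$ be the symmetric $k$-linear maps associated with $H_l$ and $P$. Each is obtained by substituting $h_1,\dots,h_k$ into the $k$ linear factors of every monomial and averaging over all orders. Estimating the factors by (3.8) gives

$$\sum_{l=1}^m\|M_l(h_1,\dots,h_k)\|\le\widehat P\big(a(h_1),\dots,a(h_k)\big)\le\|h_1\|\cdots\|h_k\|. \tag{3.9}$$

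This bound does not depend on $m$, so it also holds for $m=\infty$. Thus $M^{(k)}=\sum_{l\le m}M_l$ is a symmetric $k$-linear map of norm at most $1$.

For a general $\Phi(s)=\sum_{k\ge2}c_ks^k$, where $c_k\ge0$, we get
$$H(x)=\sum_kc_kM^{(k)}(x,\dots,x).$$
This power series converges on a ball of radius greater than $R$. It gives $H'(0)=0$ and $\|H''(x)\|\le\Phi''(\|x\|)$. By (3.9), the double series over $k$ and $l$ for $H(x)$ and for $H'(x)h$ converge absolutely. Therefore $H'(x)h=\sum_lH_l'(x)h$.

To treat $G$, let $m$ be finite and write $A_l=a_1+\dots+a_l$. On the convex set $\{a\in\mathbb R^m:a_l\ge0,\ A_m\le r\}$, consider the map
$$a\mapsto\big(\Psi(A_l)-\Psi(A_{l-1})\big)_{l\le m}.$$
Its partial derivative with respect to $a_i$ has the entry $0$ in positions $l<i$, the entry $\omega(A_i)$ in position $i$, and the entry $\omega(A_l)-\omega(A_{l-1})$ in positions $l>i$. These entries are nonnegative and add up to $\omega(A_m)\le\omega(r)$. So the map is $\omega(r)$-Lipschitz in the $\ell_1$ norm.

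Taking $a_l=|\xi_l|$ and using (3.4) proves the claim about $G$. It passes to $m=\infty$ because $\sum_l\|G_l(x)\|\le\Psi(\|x\|)$.

Finally, $F_m(0)=-\eta u_1$, and
$$\|H'(y)-H'(u)\|\le\gamma(\|u\|+\|y-u\|)-\gamma(\|u\|)$$
whenever $\|u\|+\|y-u\|\le R$. This gives (c1) and (c2). Integrating over $y$ in the segment from $z$ to $v$, and adding the bound for $G$, gives (c3). $\square$

The next lemma shows that the terms with $l>n$ cannot be seen in round $n$.

**Lemma 3.5.** *Suppose that $Q_{j+1}V_j=\{0\}$ for $0\le j\le n$. Then, for $n\le m\le\infty$, we have $F_m=F_n$ on $V_n\cap\mathcal D$ and $L_m=L_n$ on $V_{t_n}\cap\mathcal D$.*

**Proof.** Let $l>n$. If $Q_{n+1}x=0$, then $\xi_l=0$ and $Q_{l+1}x=0$. Hence $H_l(x)=G_l(x)=0$.

Now let $x\in V_{t_n}\cap\mathcal D$. Then $\xi_j=0$ for all $j>t_n$. The indices $l$, $l-1$, $t_l$ and $t_{l-1}$ are all at least $t_n$, so the four corresponding partial sums have a common value $S$. The derivative of the first bracket of (3.5) in the direction $h$ is
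$$\gamma(S)\varphi_l(h)-\gamma(S)\varphi_l(h)-\gamma'(S)\,\xi_l\sum_{j\le t_{l-1}}\varphi_j(h)=0.$$
The second term of (3.5) is a product of two differentiable factors, both of which vanish at $x$. Therefore $H_l'(x)=0$. $\square$

**Proof of Theorem 3.3.**

*Step 1: choice of the triples.* We proceed by induction on $n\ge0$. For $n=0$, let $V_0$ be the first subspace selected by the algorithm, which does not depend on the problem. For $n\ge1$, the triples with $l\le n$ and the integers $t_0,\dots,t_{n-1}$ have been fixed, so $(F_{n-1},L_{n-1})$ is a problem. Let $V_n$ and $t_n$ be the choices of the algorithm in round $n$ on that problem. We choose the next triple so that

$$Q_{n+1}V_n=\{0\}. \tag{3.10}$$

*Case (i).* We keep the range of $Q_n$ isometric to $\ell_1$, with unit vector basis $y_0,y_1,\dots$, where $u_n=y_0$ and $\varphi_n(x)$ is the coefficient of $y_0$ in $Q_nx$. To start, let $Q_0$ be the given norm-one projection.

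Let $Q_n^\circ x=Q_nx-\varphi_n(x)u_n$, so that $\|Q_nx\|=|\varphi_n(x)|+\|Q_n^\circ x\|$. Divide the positive integers into blocks of $1+\dim V_n$ elements. For each block $B$ there is a nonzero linear combination $\lambda_B$ of the coordinates in $B$ that vanishes on $Q_n^\circ V_n$. Scale it so that a coefficient of largest modulus, with index $i(B)$, equals $1$. Put
$$Q_{n+1}x=\sum_B\lambda_B(Q_n^\circ x)\,y_{i(B)}.$$
This is a projection onto the closed span of the vectors $y_{i(B)}$, which is again isometric to $\ell_1$. Since the blocks are disjoint, $\|Q_{n+1}x\|\le\|Q_n^\circ x\|$. Conditions (d1)–(d3) and (3.10) follow.

*Case (ii).* We take $Q_n$ to be the restriction to a set $\Gamma_n\subseteq[0,1]$ with the cardinality of the continuum, starting from $\Gamma_0=[0,1]$. We take $u_n$ and $\varphi_n$ to be the unit vector and the coordinate functional at some point $s_n\in\Gamma_n$.

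Partition $\Gamma_n\setminus\{s_n\}$ into uncountably many sets $B$, each with the cardinality of the continuum. Let $P_B$ be the corresponding coordinate projections. For each of the countably many random vectors $v$ that span $V_n$, every finite partial sum of
$$\sum_B\mathbb E\,\frac{\|P_Bv\|}{1+\|v\|}$$
is at most $1$. So only countably many terms are nonzero. Hence there is a set $B$, independent of the seed, with $P_BV_n=\{0\}$ almost surely. Put $\Gamma_{n+1}=B$.

Conditions (d1)–(d3) hold, and almost surely (3.10) holds for all $n$. For the rest of the proof, fix a seed with this property.

*Case (iii).* For $n\le N$, let $Q_{n+1}$ vanish on the first $n$ summands. On the $j$-th summand, $j>n$, let it be the orthogonal projection onto the orthogonal complement of the $j$-th components of $V_n$. These complements are nonzero, because $\dim V_n\le K$. They decrease with $n$, because the spaces $V_n$ are nested, as the induction in Step 2 shows.

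Let $u_{n+1}$ be a unit vector in the complement belonging to summand $n+1$. Let $\varphi_{n+1}(x)$ be the inner product of that component of $x$ with $u_{n+1}$. With $Q_{N+2}=0$, conditions (d1)–(d3) hold for $l\le N+1$.

In cases (i) and (ii), the hard problem is $(F,L)=(F_\infty,L_\infty)$. In case (iii) it is $(F_{N+1},L_{N+1})$, where $u_{N+2}$ in (3.5) and (3.6) is read as $u_{N+1}$. Lemma 3.4 and the proof of Lemma 3.5 are unaffected by this convention.

*Step 2: the algorithm selects $V_n$ and $t_n$ on the hard problem.* We claim that the first $n$ answers are the same on all problems $(F_m,L_m)$ with $m\ge\max\{0,n-1\}$. There is nothing to prove for $n=0$.

If the claim holds up to $n$, then on each of these problems the choices in rounds $j\le n$ are $V_j$ and $t_j$. By (3.10) and Lemma 3.5, the answer in round $n$ is the same for all $m\ge n$. This proves the claim for $n+1$. Applied to the truncated problems, this induction uses only triples already chosen, so it runs alongside Step 1.

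*Step 3: the solution.* Let $T(x)=x-F(x)$, and first consider cases (i) and (ii). Let $x=\sum_la_lu_l\in\mathcal D$ with $a_l\ge0$. By (3.3), $T(x)$ is again a combination of the $u_l$. The coefficient of $u_1$ is $\eta=d_1$. For $l\ge1$, the coefficient of $u_{l+1}$ is

$$\int_{S_{l-1}}^{S_l}\big(\alpha(s)-\gamma(S_{t_{l-1}})\big)\,ds+\gamma(S_{t_l})\,a_{l+1}. \tag{3.11}$$

The integral comes from $G_l$ and the first term of $H_l$. The last term is the telescoping sum of the contributions of the second terms of $H_1,\dots,H_l$.

If $a_j=d_j$ for $j\le l$, the integral equals $f(\tau_l)$ by (2.3). Also, $f(\tau_l)+\gamma(\tau_{t_l})d_{l+1}=d_{l+1}$ by (2.1). Thus $\sum_{l\ge1}d_lu_l$ is a fixed point of $T$. Its norm is $\tau_*$, so it is the solution $p$. The same computation shows that $w_n=\sum_{l\le n}d_lu_l$ satisfies

$$T(w_n)=w_n+f(\tau_n)u_{n+1}. \tag{3.12}$$

In case (iii), formula (3.12) remains true for $n\le N$, since $H_{N+1}$ and $G_{N+1}$ vanish at $w_n$. The solution is now $p=w_N+e_Nu_{N+1}$. Indeed, the first $N$ coefficients of $T(p)$ are as before, and the last one is
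$$f(\tau_N)+\gamma(\tau_{t_N})e_N+\int_{\tau_N}^{\tau_*}\big(\alpha(s)-\gamma(\tau_{t_N})\big)\,ds=e_N.$$

*Step 4: the error.* Let $z\in V_n$. By (3.3) and (3.10), $\varphi_l(z)=0$ for $l>n$. Hence (3.4) gives
$$\|z-p\|\ge\sum_{l>n}|\varphi_l(p)|=e_n,$$
which is (3.1).

*Step 5: the residual.* Suppose in addition that $\|z\|\le\tau_*$, and put $w=\sum_{l\le n}\varphi_l(z)u_l$. Then $\|w\|\le\tau_*$, and $\varphi_l(w)=\varphi_l(z)$ for all $l$. By (3.3) and (3.5)–(3.7), it follows that $\varphi_l(F(w))=\varphi_l(F(z))$ for all $l$. The vector $F(w)$ lies in the span of $u_1,\dots,u_{n+1}$, so (3.4) gives $\|F(z)\|\ge\|F(w)\|$.

By (3.12),
$$F(w)=\big(w-w_n-f(\tau_n)u_{n+1}\big)-\big(T(w)-T(w_n)\big).$$
By (3.4), the first vector on the right has norm $\|w-w_n\|+f(\tau_n)$. By (c3) with $u=0$, the second has norm at most $\alpha(\tau_*)\|w-w_n\|\le\|w-w_n\|$. This proves (3.2). $\square$

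**Remark 3.6.** The minimax identity passes to any smaller class that contains the problems (3.7).

(a) By Lemma 3.4, these problems belong to the class of Remark 2.1(b). When $\alpha=\gamma$, they belong to that of Remark 2.1(a). Under Kantorovich's condition they are quadratic polynomials.

(b) For the class of Remark 2.1(c), replace $S_l^+$ by $S_l$ in (3.6), with $\Psi$ given by its power series. Then $G$ is the sum of two parts. The first is the linear map $\delta\sum_l\xi_lu_{l+1}$. The second is a map of the form $\sum_lH_l$, built from $\psi_1$ and the zero schedule. Lemma 3.4 gives
$$\|G'(x)\|\le\delta+\psi_1(\|x\|),\qquad\|G''(x)\|\le\psi_1'(\|x\|),$$
so the problem lies in that class. The new $G_l$ depends only on $\xi_1,\dots,\xi_l$, vanishes when $\xi_l=0$, and agrees with (3.6) when all $\xi_j\ge0$. The rest of the proof is therefore unchanged.

(c) Suppose that $L=F'$, and that a class is described by $\eta$, a center-Lipschitz constant $\ell_0$, and Lipschitz constants at least $\ell_0$ on any restricted domains. This class contains the problems (3.7) for $\alpha(s)=\gamma(s)=\ell_0s$. Provided these data satisfy (m3), no error bound valid for the class in all Banach spaces can be smaller than the one obtained by replacing *every* constant with $\ell_0$.

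## 4. Special cases and numerical examples

We first consider multi-point methods, in which different parts of the linear operator are updated at different times.

Let $F=F^1+\dots+F^J$ with $\|F(0)\|\le\eta$, and let $L^1(0)+\dots+L^J(0)=I$. Suppose that each $F^j$ is continuous and that $(F^j,L^j)$ satisfies (c2) and (c3), without the factor $L(x_0)^{-1}$, for functions $\alpha^j,\gamma^j$ that obey (m1) and (m2). Suppose also that $\alpha=\sum_j\alpha^j$ obeys (m3). Each part has its own schedule $\{t_n^j\}$. In round $n$, an algorithm learns every $F^j$ on $V_n\cap\mathcal D$ and every $L^j$ on $V_{t_n^j}\cap\mathcal D$.

**Corollary 4.1.** *In this setting, Theorems 2.2 and 3.3 hold for the method*
$$x_{n+1}=x_n-\Big(\sum_{j=1}^JL^j(x_{t_n^j})\Big)^{-1}F(x_n),$$
*with $\gamma(\tau_{t_n})$ replaced by $\sum_j\gamma^j(\tau_{t_n^j})$ in (2.1).*

**Proof.** The scalar argument and (2.3) hold after this replacement. For the upper bounds, add the estimates (c2) and (2.4) over $j$.

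For the lower bounds, build $H^j$ and $G^j$ from $\alpha^j$, $\gamma^j$ and $\{t_n^j\}$, using the same triples for all $j$. Put
$$F^j(x)=J^{-1}(x-\eta u_1)-H^j(x)-G^j(x),\qquad L^j=J^{-1}I-(H^j)'.$$
Lemmas 3.4 and 3.5 apply to each pair $H^j,G^j$, and (3.11) is summed over $j$. Steps 1–5 then apply as written. $\square$

Next we turn to the conditions of [1]. Condition (a1) there is our (c1). Condition (a2) is a center condition with an arbitrary nondecreasing majorant, assumed to be less than $1$ at $R$. In normalized form, (a3) requires

$$\|F(v)-F(z)-L(u)(v-z)\|\le\alpha(r)\|v-z\| \tag{4.1}$$

for $u,v,z$ in the ball of radius $r$ about $0$.

**Corollary 4.2.** *Let $\alpha$ be nonnegative, continuous and nondecreasing, and let (m3) hold. Consider the class defined by (a1)–(a3) of [1] on $\ell_1$. For every center majorant as above and every schedule, the minimax error of deterministic algorithms after $n$ rounds is $\tau_*-\sigma_n$, where*
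$$\sigma_0=0,\qquad\sigma_{n+1}=\eta+\int_0^{\sigma_n}\alpha(s)\,ds.$$
*It is attained by the method that never updates $L$.*

**Proof.** Take $u=0$ in (4.1). The pair $(F,I)$ then satisfies $(\mathcal C)$ with $\gamma=0$, and (2.1) reduces to the recursion for $\sigma_n$. So Theorem 2.2 gives the upper bound.

For $\gamma=0$, the problems (3.7) have $L\equiv I$. They satisfy every center condition, and they satisfy (4.1) by Lemma 3.4. So Theorem 3.3 gives the lower bound. $\square$

In the examples we use the following consequence of (2.1):

$$e_{n+1}=\frac1{1-\gamma(\tau_{t_n})}\int_{\tau_n}^{\tau_*}\big(\alpha(s)-\gamma(\tau_{t_n})\big)\,ds. \tag{4.2}$$

Statements about all algorithms refer to case (i) of Theorem 3.3.

**Example 4.3 (the linear rate).** Suppose that $\alpha(\tau_*)>\gamma(\tau_*)$, which allows a non-differentiable term or an inexact operator $L$. If $t_n\to\infty$, then (4.2) gives
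$$\lim_{n\to\infty}\frac{e_{n+1}}{e_n}=\frac{\alpha(\tau_*)-\gamma(\tau_*)}{1-\gamma(\tau_*)}>0.$$
For any schedule, the lower limit of this ratio is at least $\omega(\tau_*)>0$. So no algorithm converges superlinearly on the whole class.

Now take $\alpha(s)=s$, $\gamma=0$, $\eta=3/8$ and $R=1$. Then $\tau_*=1/2$ and $e_{n+1}=e_n(1-e_n)/2$, so $2^ne_n$ has a positive limit. Conditions (a4)–(a7) of [1] hold with $r_0=r_1=3/5$, and estimate (2.7) of [1] would give the error $O((3/8)^n)$. By Corollary 4.2, no algorithm achieves this.

That estimate therefore needs correction. It already fails for the scalar function $F(x)=x-3/8-x^2/2$ with $L=1$. Its proof evaluates $\alpha$ at the length of a step, whereas (a3) supplies $\alpha$ at the radius of a ball containing the points.

**Example 4.4 (periodic and delayed derivatives).** Consider Kantorovich's condition, scaled so that $\alpha(s)=\gamma(s)=s$, with $R=1$ and $\eta\le1/2$. Formula (4.2) becomes

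$$e_{n+1}=\frac{e_n\,(e_{t_n}-e_n/2)}{\kappa+e_{t_n}},\qquad\kappa=\sqrt{1-2\eta},\qquad e_0=1-\kappa. \tag{4.3}$$

Let $\eta<1/2$. Then
$$\tfrac12\,e_ne_{t_n}\le e_{n+1}\le\kappa^{-1}e_ne_{t_n}.$$

For updates with period $m$, the ratio $e_{(j+1)m}/e_{jm}^{m+1}$ lies between $2^{-m}$ and $\kappa^{-m}$. Thus Traub's order $m+1$ per cycle cannot be exceeded on the class, even with unlimited memory.

For the delay $q$, the sequences $b_n=\log(\kappa/e_n)$ and $c_n=\log(2/e_n)$ are eventually positive. For $n\ge q$ they satisfy
$$b_{n+1}\ge b_n+b_{n-q},\qquad c_{n+1}\le c_n+c_{n-q}.$$
Hence $\log(1/e_n)$ lies between two positive multiples of $\lambda^n$, where $\lambda>1$ solves $\lambda^{q+1}=\lambda^q+1$. In particular, a delay of one round lowers the best guaranteed order from $2$ to $(1+\sqrt5)/2$.

**Example 4.5 (the best use of $k$ derivative rounds).** Let $\eta=1/2$ in (4.3). Then $e_0=1$ and
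$$e_{j+1}=e_j-\frac{e_j^2}{2e_{t_j}}.$$
Allow an algorithm $n$ rounds, and require that $t_0,\dots,t_{n-1}$ take at most $k$ distinct values. The algorithm may decide adaptively when to update. Define
$$\theta_0=1,\qquad\theta_{j+1}=\theta_j-\tfrac12\theta_j^2,$$
and write $n=km+s$ with $0\le s<k$. We claim that the least possible worst-case error is exactly

$$\theta_{m+1}^{\,s}\,\theta_m^{\,k-s}. \tag{4.4}$$

By Theorems 2.2 and 3.3(i), it suffices to minimize $e_n$ over the admissible schedules.

On $0<a\le b$, the function $a-a^2/(2b)$ is nondecreasing in both variables. By induction, a pointwise larger schedule therefore gives errors that are no larger. We may thus replace each $t_j$ by $\min\{i:t_i=t_j\}$, which lies between $t_j$ and $j$.

The rounds now form blocks of lengths $m_1,\dots,m_k\ge0$ with sum $n$, and each nonempty block begins with a current derivative. The recursion gives $e_n=\theta_{m_1}\cdots\theta_{m_k}$. The ratio $\theta_{j+1}/\theta_j=1-\theta_j/2$ increases with $j$, so the product is least when the lengths differ by at most $1$. This proves (4.4).

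Since
$$\frac1{\theta_{j+1}}-\frac1{\theta_j}=\frac1{2-\theta_j}\to\frac12,$$
we have $\theta_j\sim2/j$. Hence (4.4) is asymptotic to $(2k/n)^k$ for fixed $k$. For $n=6$ the values are as follows.

| $k$ | Optimal block lengths | Minimax error |
|---|---|---|
| 1 | 6 | $\theta_6\approx0.1996$ |
| 2 | 3, 3 | $(39/128)^2\approx0.0928$ |
| 3 | 2, 2, 2 | $(3/8)^3\approx0.0527$ |
| 6 | 1, 1, 1, 1, 1, 1 | $2^{-6}\approx0.0156$ |

## 5. Conclusion

Under $(\mathcal M)$ and $(\mathcal C)$, the majorizing sequence of a frozen Newton-like method gives the exact worst-case value, over Banach spaces, of the information that its schedule provides. This includes delayed, inexact and piecewise updated operators, and non-differentiable equations. A smaller guaranteed error requires stronger hypotheses on the equation, a restriction on the space, or more information.

We do not claim the same constants in Hilbert spaces, and our randomized bound uses a nonseparable space. We also do not know whether (m1) can be weakened to convexity of $\gamma$. The nonnegative coefficients are essential to our proof of Lemma 3.4.
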